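\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Orth}{\mathbb O}
\newcommand{\OW}{\mathsf{OW}}
\newcommand{\Was}{\mathsf W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bern}{\mathrm{Bernoulli}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Optimal Spectral Embedding without Eigengaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exchangeable random graph with a trace-class graphon has latent positions in an indefinite inner product space, and their law is called the graph root distribution. Existing rates for estimating these objects in infinite dimensions require separated eigenvalues, and the optimal rates have been open. We determine the optimal rates and show that no separation is needed. For a graph on $n$ nodes with degree scale $d$ and graphon eigenvalues $\lambda_j$, thresholded spectral embedding recovers the positions with mean squared error at most of order $\sum_j\min\{|\lambda_j|,1/(d|\lambda_j|)\}+n^{-2}$. A lower bound matches this up to absolute constants for every decay profile and sign pattern. When $|\lambda_j|\le j^{-\alpha}$, the minimax rate for the distribution itself, in orthogonal Wasserstein distance, is $d^{-(\alpha-1)/(4\alpha)}+(\log n)^{-(\alpha-1)/2}$. One estimator attains all of these rates, from bounded degree to dense graphs, without knowing the spectrum.
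\end{abstract}

\section{Introduction}

Many learning tasks on networks begin by assigning a vector to each node. Adjacency spectral embedding does this by scaling the leading eigenvectors of the adjacency matrix by the square roots of the absolute eigenvalues. Its theory is most complete when the matrix of edge probabilities has a few large eigenvalues and no small ones. A general exchangeable network has infinitely many eigenvalues. They take both signs, accumulate at zero, and may be repeated.

Lei \cite{lei21} showed that such a network still has latent positions, provided that the eigenvalues of its graphon are absolutely summable. The positions lie in an infinite-dimensional space with an indefinite inner product. Their law, the \emph{graph root distribution} (GRD), is identifiable up to rotations. Stochastic block models and generalized random dot product graphs are finite-dimensional examples. This raises three questions. Can every GRD be estimated consistently? How accurately can the positions and their law be recovered? Does the answer depend on gaps between eigenvalues?

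We answer all three. Section~\ref{sec:model} defines the model and shows how the matrix absolute value selects a stable set of positions. Section~\ref{sec:procedure} describes the estimator, and Section~\ref{sec:results} gives matching upper and lower bounds. Limitations are discussed in Section~\ref{sec:discussion}, and all proofs are in Appendix~\ref{appendix}.

\textbf{Related Work.} In finite dimensions, spectral embedding is consistent up to an indefinite orthogonal transformation \cite{rubin}. Separate rotations of the positive and negative coordinates suffice asymptotically, even with repeated eigenvalues \cite{agterberg}. Xie and Xu \cite{xie} found the minimax mean squared error for positive semi-definite models of fixed dimension, and Yan and Levin \cite{yan} gave minimax bounds for the largest nodewise error in finite-rank indefinite models. For kernels of infinite rank, the bounds of \cite{tsp,tangcape} concern a leading block of coordinates and depend on an eigengap. Eigenvalue thresholding estimates the \emph{edge probabilities} without any gap \cite{chatterjee,xu}. Positions require a square root of that estimate, which magnifies errors near zero.

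The closest work is Lei's \cite{lei21}. His estimation theory assumes eigenvalues bounded above and below by multiples of $j^{-\alpha}$, consecutive gaps of order at least $j^{-\beta}$, and a fourth moment. For dense graphs, his bound on the root mean squared embedding error is at best of order $n^{-(\alpha-1)/(4\beta)}$. Summing the gaps shows that $\beta\ge\alpha+1$. Logarithmic Wasserstein rates for directly observed samples in infinite dimensions appear in \cite{lei20}.

Several of our tools have precedents. Hehir, Niu and Slavkovi\'c \cite{hehir} compare estimated and true block model positions by identifying their Gram matrices with matrix absolute values and using the Lipschitz property of the absolute value \cite{araki}. We use the same identification. Our perturbation bound rests on the expansion in two eigenbases that is standard for inequalities of this kind \cite{bhatia}. Our lower bounds use node-by-node exposure as in \cite{liu} and a second moment calculation as in \cite{banks}.

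\textbf{Contribution.} We prove a risk bound for spectral embedding that holds for every GRD, with an absolute constant and no dependence on rank, condition number or eigengaps. We show that it is optimal spectrum by spectrum. In the dense setting of \cite{lei21}, this gives the optimal rate $n^{-(\alpha-1)/(4\alpha)}$ while keeping only the upper bound on the eigenvalues as an assumption. We then find the minimax rate for the GRD itself at every degree scale. To our knowledge, these are the first matching bounds for either problem in infinite rank.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Functions of symmetric matrices act on eigenvalues. In particular, $|M|=\sqrt{M^2}$ and $M_\pm=(|M|\pm M)/2$. The letters $c,C,n_0$ denote positive absolute constants that may change between appearances, and a subscript $\alpha$ allows dependence on $\alpha$. The $p$-Wasserstein distance is $\Was_p$. For a real sequence $\lambda$ and $\tau>0$, let
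\[
\Psi_\tau(\lambda)=\sum_{j:\lambda_j\ne0}\min\left\{|\lambda_j|,\frac{\tau^2}{|\lambda_j|}\right\}.
\]
For a symmetric matrix or a GRD, $\Psi_\tau$ is evaluated on its spectrum.

\section{Network Model and Representation}
\label{sec:model}

Let $\cH=\ell_2\oplus\ell_2$, with elements $z=(z^+,z^-)$ and indefinite inner product $[z,w]=\langle z^+,w^+\rangle-\langle z^-,w^-\rangle$. Let $\Orth$ be the group of orthogonal operators on $\cH$ that preserve both summands.

\begin{definition}
\label{def:grd}
A (canonical) graph root distribution is a probability measure $F$ on $\cH$ such that $[z,w]\in[0,1]$ for all $z,w$ in its support, $\int\|z\|^2\,dF<\infty$, and $\int z^+\otimes z^-\,dF=0$. Its spectrum $(\lambda_j)$ consists of the nonzero eigenvalues of $\int z^+\otimes z^+\,dF$ and of $-\int z^-\otimes z^-\,dF$, listed with multiplicity in order of decreasing absolute value.
\end{definition}

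\begin{definition}
Given a GRD $F$ and $\rho\in(0,1]$, draw $Z_1,\dots,Z_n$ independently from $F$. The observed adjacency matrix $A$ is symmetric with zero diagonal, and conditionally on the positions,
\[
A_{il}\overset{ind}{\sim}\Bern(\rho[Z_i,Z_l]),\qquad i<l.
\]
We call $d=n\rho$ the degree scale.
\end{definition}

Every trace-class graphon arises from a GRD that is unique up to $\Orth$, and the $\lambda_j$ are the eigenvalues of the graphon \cite{lei21}. After applying an element of $\Orth$, we may write the nonzero coordinates of $z\sim F$ as $|\lambda_j|^{1/2}\phi_j(z)$, where the $\phi_j$ are orthonormal in $L^2(F)$. Almost surely,
\begin{equation}
\label{eq:bounded}
\sum_j\lambda_j^2\phi_j(z)^2=\int[z,w]^2\,dF(w)\le1.
\end{equation}
In particular, $\sum_j\lambda_j^2\le1$. Inequality \eqref{eq:bounded} is the only control on the eigenfunctions that we will need.

\subsection{Canonical Positions}

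A \emph{configuration} $Z=(X,Y)$ lists $n$ points of $\cH$ as rows, with their positive parts in $X$ and their negative parts in $Y$. Finite matrices are padded with zero columns.

\begin{definition}
For configurations $Z,Z'$ and probability measures $F,F'$ on $\cH$, let
\[
D(Z,Z')=\inf_{Q\in\Orth}\|ZQ-Z'\|_F,\qquad
\ell(Z,Z')=\frac{D(Z,Z')}{\sqrt n},\qquad
\OW_p(F,F')=\inf_{Q\in\Orth}\Was_p(Q_\#F,F').
\]
\end{definition}

These are pseudometrics, and $\OW_1$ is the orthogonal Wasserstein distance of \cite{lei21}. The alignments in $\Orth$ preserve Euclidean distances, unlike general indefinite orthogonal transformations.

\begin{definition}
The canonical configuration of a symmetric $n\times n$ matrix $M$ is $R(M)=(M_+^{1/2},M_-^{1/2})$. We write $R_\theta(M)$ for the canonical configuration obtained after setting all eigenvalues in $[-\theta,\theta]$ to zero.
\end{definition}

If $M=U\Lambda U^T$, then $R(M)$ agrees up to $\Orth$ with the usual embedding $U|\Lambda|^{1/2}$, its columns being split by sign. Its Euclidean Gram matrix is $|M|$.

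A sample from a GRD is generally not a canonical configuration, since its positive and negative parts are orthogonal only in expectation. Even noiseless edge probabilities therefore need not return the sampled positions. The next result bounds the resulting error in any dimension.

\begin{proposition}
\label{prop:balance}
Let $Z=(X,Y)$ be a configuration and $M=XX^T-YY^T$. For every symmetric $n\times n$ matrix $M_0$,
\[
D(R(M),Z)\le\sqrt2\,D(R(M_0),Z).
\]
\end{proposition}

Thus $R(M)$, which depends only on the indefinite inner products, is nearly the closest canonical configuration to $Z$.

\section{Spectral Embedding Procedure}
\label{sec:procedure}

Algorithm~\ref{alg} combines degree trimming \cite{le} with eigenvalue thresholding \cite{chatterjee}. Part~1 removes the edges at nodes of unusually large degree, which would otherwise dominate the noise in a sparse graph. Part~2 keeps the eigenvalues that exceed the noise level, and so chooses the embedding dimension from the data. Part~3 forms the empirical distribution. The main cost is one eigendecomposition.

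\begin{algorithm}[ht]
\caption{Thresholded Spectral Embedding}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} adjacency matrix $A$, degree scale $d$
\STATE \textbf{Output:} estimated positions $\hat Z$ and estimated distribution $\hat F$
\STATE \textit{\# Part 1: Trim}
\STATE Form $A'$ by deleting all edges at nodes of degree greater than $20d$, and set $\hat M:=A'/d$
\STATE \textit{\# Part 2: Embed}
\STATE Set $\tau:=C_0/\sqrt d$, with $C_0$ from Lemma~\ref{lem:noise}, and $\hat Z:=\sqrt n\,R_{2\tau}(\hat M)$
\STATE \textit{\# Part 3: Estimate the law}
\STATE Let $\hat F$ be the empirical distribution of the rows of $\hat Z$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The value of $\rho$ cannot be identified separately from the scale of $F$, and we treat it as known. Any upper bound in $(0,1]$ on the edge probabilities can serve as $\rho$ after $F$ is rescaled. For dense graphs, take $d=n$.
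\end{remark}

\section{Optimality Results}
\label{sec:results}

We first bound the error of $\hat Z$, then show that this bound cannot be improved, and finally turn to $\hat F$.

\textbf{Setting.} Throughout, $1\le d\le n$. Let $Z$ be the configuration with rows $Z_1,\dots,Z_n$, and let $M_Z$ have entries $[Z_i,Z_l]/n$, including on the diagonal. Infima over $\tilde Z$ or $\tilde F$ range over all estimators based on $A$.

\textbf{Assumptions.} The upper bound for the positions assumes nothing beyond Definition~\ref{def:grd}. Classes of spectra are introduced only to state minimax results.

The edge noise is controlled by a known concentration theorem.

\begin{lemma}[consequence of \cite{le}]
\label{lem:noise}
There is an absolute constant $C_0\ge1$ such that, conditionally on $Z$, we have $\|\hat M-M_Z\|\le C_0/\sqrt d$ with probability at least $1-2n^{-3}$.
\end{lemma}

The following deterministic inequality converts such a bound into one for positions.

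\begin{theorem}
\label{thm:perturb}
If $M,\hat M$ are symmetric matrices with $\|\hat M-M\|\le\tau$, then
\[
D\big(R_{2\tau}(\hat M),R(M)\big)^2\le15\,\Psi_\tau(M).
\]
\end{theorem}

Individual eigenvectors may be unstable, but mixing two eigenvectors with nearby eigenvalues has little effect on $R(M)$. This is why no gap appears. To pass from $M_Z$ to $F$, we use \eqref{eq:bounded} to construct a canonical configuration near the sample and apply Proposition~\ref{prop:balance}.

\begin{theorem}
\label{thm:upper}
For every GRD $F$, Algorithm~\ref{alg} satisfies
\[
\E\,\ell(\hat Z,Z)^2\le C\sum_j\min\left\{|\lambda_j|,\frac1{d|\lambda_j|}\right\}+\frac C{n^2}.
\]
\end{theorem}

To state the converse, call a real sequence $a=(a_0,a_1,\dots)$ \emph{admissible} if $a_0=1/2$, $|a_1|\ge|a_2|\ge\cdots$, and $\sum_{j\ge1}|a_j|\le1/24$. This normalization ensures that a graphon with spectrum $a$ exists. It allows any summable decay profile, any multiplicities and any signs after the first term. Let $\cF(a)$ be the set of GRDs whose spectrum consists of the nonzero terms of $(t_ja_j)_{j\ge0}$ for some $t_j\in[1/2,1]$.

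\begin{theorem}
\label{thm:lower}
For every admissible $a$ and every $n\ge n_0$,
\[
c\,\Psi_{1/\sqrt d}(a)\le\inf_{\tilde Z}\sup_{F\in\cF(a)}\E\,\ell(\tilde Z,Z)^2\le C\,\Psi_{1/\sqrt d}(a).
\]
Algorithm~\ref{alg} attains the upper bound.
\end{theorem}

The sequence $a$ may depend on $n$, so the theorem also covers finite-rank models with growing rank or condition number. Taking the worst spectrum under an envelope gives rates for the usual nonparametric classes.

\begin{corollary}
\label{cor:envelope}
Let $1=e_1\ge e_2\ge\dots\ge0$ be summable, with $e_2>0$. For $n\ge n_0$, the minimax value of $\E\,\ell^2$ over GRDs with $|\lambda_j|\le e_j$ for all $j$ is of order
\[
\sum_j\min\{e_j,d^{-1/2}\},
\]
with constants depending only on the envelope. The order is $d^{-(\alpha-1)/(2\alpha)}$ for $e_j=j^{-\alpha}$ with $\alpha>1$. It is $d^{-1/2}\log(2d)$ for geometric decay and $d^{-1/2}$ for a finitely supported envelope.
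\end{corollary}

\begin{remark}
Assuming eigengaps does not improve the polynomial rate. Take $a_{2k-1}=-a_{2k}=c_\alpha k^{-\alpha}$. For large $n$, inequality \eqref{eq:head} below gives a lower bound of order $d^{-(\alpha-1)/(2\alpha)}$, since its remainder $T$ is of order $n^{1-\alpha}$. That bound concerns a single GRD, known to the estimator, with bounded support and gaps of order $k^{-\alpha-1}$.
\end{remark}

For the distribution itself, let $\cF_\alpha$ be the set of GRDs with $|\lambda_j|\le j^{-\alpha}$ for all $j$.

\begin{theorem}
\label{thm:law}
For every fixed GRD $F$, we have $\OW_2(\hat F,F)\to0$ in probability whenever $d\to\infty$. Moreover, for $\alpha>1$ and $n\ge n_\alpha$,
\[
c_\alpha r_{n,d}\le\inf_{\tilde F}\sup_{F\in\cF_\alpha}\E\,\OW_1(\tilde F,F)
\le\sup_{F\in\cF_\alpha}\big(\E\,\OW_2(\hat F,F)^2\big)^{1/2}\le C_\alpha r_{n,d},
\]
where
\[
r_{n,d}=d^{-(\alpha-1)/(4\alpha)}+(\log n)^{-(\alpha-1)/2}.
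\]
\end{theorem}

The rate changes form at $d\asymp(\log n)^{2\alpha}$. Above this degree it is set by the number of nodes, and below it by the edge noise. In particular, uniformly consistent estimation over $\cF_\alpha$ is possible exactly when $d\to\infty$.

The lower bound does not follow from Theorem~\ref{thm:lower}, because a law can often be learned by deconvolution when individual draws cannot be recovered. We construct a family of $K$-dimensional GRDs whose metric entropy, even modulo rotations, is exponential in $K$. When their small eigenvalues are below $c/\sqrt d$ and $K=O(\log n)$, the entire graph carries only $O(K^2)$ nats of information about which member generated it.

\section{Discussion}
\label{sec:discussion}

The minimax cost of recovering latent positions is additive over the spectrum. A direction below the noise level $d^{-1/2}$ costs its second moment $|\lambda_j|$, and a direction above that level costs $1/(d|\lambda_j|)$. Signs and spacings affect only the constants.

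These results have limitations. We have not optimized the constants, including the threshold $C_0$. Our loss averages over nodes and does not control the worst node. The lower bounds are minimax statements, and a particular GRD with more structure may be easier: in a block model, for example, clustering can improve on the embedding. Smooth graphons also have structure that their spectra do not capture, and we do not determine the optimal rates over smoothness classes.

Theorem~\ref{thm:perturb} and Proposition~\ref{prop:balance} involve no random graph. They apply to any symmetric similarity matrix observed with bounded operator norm error, such as the centered matrix in classical multidimensional scaling of non-Euclidean data.

\appendix
\section{Appendix}
\label{appendix}

\subsection{Preliminaries}

\begin{fact}
\label{fact:gram}
If $X,X'$ each have $n$ rows in $\ell_2$ and $XX^T=X'X'^T$, then $X=X'Q$ for an orthogonal operator $Q$.
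\end{fact}
\begin{proof}
Matching the rows defines an isometry between their spans. Both orthogonal complements are separable and infinite-dimensional, so the isometry extends.
\end{proof}

\begin{fact}
\label{fact:lipschitz}
For symmetric $M,M'$, we have $|\Psi_\tau(M)^{1/2}-\Psi_\tau(M')^{1/2}|\le D(R(M),R(M'))$.
\end{fact}
\begin{proof}
The function $\psi(s)=\min\{s,\tau/s\}$, with $\psi(0)=0$, is $1$-Lipschitz on $[0,\infty)$. Applying it to the singular values of $M_+^{1/2}$ and $M_-^{1/2}$ gives a vector of norm $\Psi_\tau(M)^{1/2}$. By Mirsky's inequality \cite{bhatia}, the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Apply this to each part, noting that rotations preserve singular values.
\end{proof}

\begin{fact}
\label{fact:bern}
Let $L_u$ be the likelihood ratio of $\Bern(p+u)$ to $\Bern(p)$. Under $\Bern(p)$,
\[
0\le\E L_uL_v=1+\frac{uv}{p(1-p)}.
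\]
Hence $\KL(\Bern(p+u)\,\|\,\Bern(p))\le u^2/(p(1-p))$. If $p/\rho\in[1/4,3/4]$, then $p(1-p)\ge3\rho/16$.
\end{fact}
\begin{proof}
The identity follows by summing over the two outcomes, and $\KL\le\log(1+\chi^2)\le\chi^2$ by Jensen's inequality. For $p=\rho w$, we have $p(1-p)\ge\rho w(1-w)$.
\end{proof}

\begin{fact}[Fano's inequality]
\label{fact:fano}
Let $\theta$ be a random parameter and $A\sim P_\theta$. Suppose that $\Pr((\theta,x)\in\mathcal E)\le e^{-L}$ for each fixed $x$. Then
\[
\Pr((\theta,A)\in\mathcal E)\le\frac{I(\theta;A)+\log2}{L}.
\]
Also, $I(\theta;A)\le\E\,\KL(P_\theta\|P_*)$ for any law $P_*$.
\end{fact}
\begin{proof}
Apply the data processing inequality to the indicator of $\mathcal E$, under the joint law and under the product of the marginals. The two sides of the last inequality differ by $\KL(\E P_\theta\|P_*)\ge0$.
\end{proof}

\begin{fact}
\label{fact:subspace}
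Let $\eps$ be uniform on $\{\pm1\}^n$, let $w\in\R^n$, and let $\Pi$ be an orthogonal projector of rank at most $2n/3$. For $n\ge n_0$,
\[
\Pr\big(\|(I-\Pi)(w+\eps)\|\le\sqrt n/10\big)\le e^{-n/100}.
\]
\end{fact}
\begin{proof}
The function $f(\eps)=\|(I-\Pi)(w+\eps)\|$ is convex and $1$-Lipschitz. Talagrand's inequality \cite[Corollary~4.10]{ledoux} gives $\Pr(|f-\mathrm{med}f|\ge u)\le4e^{-u^2/16}$, so $\E(f-\mathrm{med}f)^2\le64$. Since $\E f^2\ge\tr(I-\Pi)\ge n/3$, the median is at least $\sqrt{n/3}-8$. Apply the tail bound with $u=\sqrt{n/3}-8-\sqrt n/10$.
\end{proof}

\subsection{Proofs of Results}

\subsubsection{Deterministic Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
For an orthogonal projector $\Pi$ on $\R^n$, define
\[
\eta(\Pi)=\|(I-\Pi)X\|_F^2+\|\Pi Y\|_F^2=\|X\|_F^2-\tr(\Pi M).
\]
Let $\Pi$ and $\Pi_0$ project onto the ranges of $M_+$ and $(M_0)_+$. The last expression shows that $\Pi$ minimizes $\eta$, as in Helstrom's optimal test \cite{helstrom}. Since $I-\Pi_0$ annihilates $(M_0)_+^{1/2}$ and $\Pi_0$ annihilates $(M_0)_-^{1/2}$,
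\[
\eta(\Pi)\le\eta(\Pi_0)\le D(R(M_0),Z)^2.
\]
The identity $\Pi M\Pi=M_+$ shows that $\Pi X$ has the same Gram matrix as the concatenation $[M_+^{1/2}\mid\Pi Y]$. By Fact~\ref{fact:gram}, there is an orthogonal $Q$ such that
\[
X-[M_+^{1/2}\mid0]\,Q=(I-\Pi)X+[0\mid\Pi Y]\,Q.
\]
The two terms on the right are orthogonal, so this matrix has squared norm $\eta(\Pi)$. Likewise, $(I-\Pi)Y$ has the same Gram matrix as $[M_-^{1/2}\mid(I-\Pi)X]$, which gives the same bound for the negative parts. Hence $D(R(M),Z)^2\le2\eta(\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perturb}]
In this proof, let $(\mu_i,u_i)$ and $(\lambda_j,v_j)$ be orthonormal eigenpairs of $\hat M$ and $M$, in decreasing order of signed eigenvalue. The matrix $w_{ij}=\langle u_i,v_j\rangle^2$ is doubly stochastic. The matrix
\[
w_{ij}(\mu_i-\lambda_j)^2=\big(u_i^T(\hat M-M)v_j\big)^2
\]
has all row and column sums at most $\tau^2$.

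Let $f(\mu)=\sqrt\mu$ for $\mu>2\tau$ and $f(\mu)=0$ otherwise, and let $g(\lambda)=\sqrt{\lambda_+}$. The squared distance between the positive parts is at most
\[
\|f(\hat M)-g(M)\|_F^2=\sum_{i,j}w_{ij}\big(f(\mu_i)-g(\lambda_j)\big)^2.
\]
We split the terms into three groups.

First, suppose $\lambda_j>\tau$. If $\mu_i>2\tau$, then $(\sqrt{\mu_i}-\sqrt{\lambda_j})^2\le(\mu_i-\lambda_j)^2/\lambda_j$. If $\mu_i\le2\tau$, then $\lambda_j\le|\mu_i-\lambda_j|+2\tau$. In either case,
\[
\big(f(\mu_i)-g(\lambda_j)\big)^2\le\frac{(|\mu_i-\lambda_j|+2\tau)^2}{\lambda_j}.
\]
By Minkowski's inequality, the weighted sum over $i$ is at most $9\tau^2/\lambda_j$.

Second, suppose $\lambda_j\le\tau$ and $\mu_i\le2\tau$. The weighted sum over these $i$ is at most $(\lambda_j)_+$.

Third, suppose $\lambda_j\le\tau$ and $\mu_i>2\tau$. Then
\[
\big(f(\mu_i)-g(\lambda_j)\big)^2\le\mu_i\le\frac{\mu_i(\mu_i-\lambda_j)^2}{(\mu_i-\tau)^2}.
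\]
The weighted sum over these $j$ is at most $\mu_i\tau^2/(\mu_i-\tau)^2$. Weyl's inequality gives $\tau<\lambda_i\le\mu_i+\tau$. Since $\mu(\mu+\tau)/(\mu-\tau)^2\le6$ for $\mu\ge2\tau$, this sum is at most $6\tau^2/\lambda_i$.

The total is at most $15\Psi_\tau(M_+)$. Repeat the argument for $-\hat M$ and $-M$, and add the bounds.
\end{proof}

\subsubsection{Upper Bound for the Positions}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use \cite[Theorem~1.1]{le} in the following form. Suppose that edges are independent with probabilities at most $d/n$. With probability at least $1-n^{-3}$, deleting the edges at any set of at most $10n/d$ nodes leaves a matrix $A'$ with $\|A'-\E A\|\le C(\sqrt d+\sqrt{d'})$, where $d'$ is the largest remaining degree.

Condition on $Z$, and let $k=\lceil n/d\rceil$. If $k$ nodes each have degree greater than $20d$, they meet at least $10dk$ edges. A fixed set of $k$ nodes meets at most $dk$ edges in expectation. By Chernoff's inequality and a union bound, such a set exists with probability at most
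\[
\binom nk(e/10)^{10dk}\le(ed)^ke^{-13dk}\le e^{-12n}\le n^{-3}.
\]
Otherwise the cited theorem applies with $d'\le20d$. Finally, $dM_Z-\E[A\mid Z]$ is diagonal with entries in $[0,1]$.
\end{proof}

Next we find a canonical configuration close to $\bar Z=Z/\sqrt n$.

\begin{lemma}
\label{lem:sample}
There is a random symmetric matrix $M_0$, whose nonzero eigenvalues form a sublist of the spectrum of $F$, such that $\E\,D(R(M_0),\bar Z)^2\le\Psi_{1/\sqrt n}(F)$.
\end{lemma}
\begin{proof}
Let $J=\{j:|\lambda_j|>n^{-1/2}\}$ and $\Lambda=\mathrm{diag}(\lambda_j:j\in J)$. Since $\sum_j\lambda_j^2\le1$, we have $|J|<n$. Let $V$ be the $n\times|J|$ matrix with entries $\phi_j(Z_i)/\sqrt n$. Put $G=V^TV$, and take a polar decomposition $V=UG^{1/2}$ with $U^TU=I$. Set $M_0=U\Lambda U^T$, so that $R(M_0)$ is equivalent to $U|\Lambda|^{1/2}$.

The columns of $\bar Z$ outside $J$ contribute $\sum_{j\notin J}|\lambda_j|$ to the expected squared error. For the others, the identity $G^{1/2}-I=(G^{1/2}+I)^{-1}(G-I)$ gives
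\[
\E\|(V-U)|\Lambda|^{1/2}\|_F^2\le\E\|(G-I)|\Lambda|^{1/2}\|_F^2\le\frac1n\sum_{j,k\in J}|\lambda_j|\,\E[\phi_j^2\phi_k^2].
\]
For $x,y>0$, we have $x+y\le x^2/y+y^2/x$. Symmetrizing in $j,k$ and using \eqref{eq:bounded}, we bound the right side by
\[
\frac1n\sum_{k\in J}\frac1{|\lambda_k|}\E\Big[\phi_k^2\sum_{j\in J}\lambda_j^2\phi_j^2\Big]\le\sum_{k\in J}\frac1{n|\lambda_k|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta=D(R(M_0),\bar Z)$, with $M_0$ from Lemma~\ref{lem:sample}, and let $\tau=C_0/\sqrt d$. Proposition~\ref{prop:balance} gives $D(R(M_Z),\bar Z)\le\sqrt2\Delta$. By Fact~\ref{fact:lipschitz} and $\Psi_\tau(M_0)\le\Psi_\tau(F)$,
\[
\Psi_\tau(M_Z)^{1/2}\le\Psi_\tau(F)^{1/2}+(1+\sqrt2)\Delta.
\]
On the event of Lemma~\ref{lem:noise}, Theorem~\ref{thm:perturb} therefore yields
\[
\ell(\hat Z,Z)\le4\Psi_\tau(M_Z)^{1/2}+\sqrt2\Delta\le4\Psi_\tau(F)^{1/2}+12\Delta.
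\]
Here $\Psi_\tau(F)\le C_0^2\Psi_{1/\sqrt d}(F)$, and $\E\Delta^2\le\Psi_{1/\sqrt d}(F)$ because $d\le n$.

We always have $\|\hat M\|\le20$, so $\ell(\hat Z,Z)^2\le40n+2\|\bar Z\|_F^2$. The complementary event has conditional probability at most $2n^{-3}$ and thus contributes at most $80n^{-2}+4n^{-3}\sum_j|\lambda_j|$. Since $|\lambda_j|\le1$, we have $n^{-1}\sum_j|\lambda_j|\le\Psi_{1/\sqrt d}(F)$, which completes the proof.
\end{proof}

\subsubsection{Lower Bound for the Positions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound follows from Theorem~\ref{thm:upper}, because $\Psi_{1/\sqrt d}(F)\le2\Psi_{1/\sqrt d}(a)$ on $\cF(a)$ and $\Psi_{1/\sqrt d}(a)\ge1/(2n)$.

For the lower bound, let $m=\lfloor n/2\rfloor$. Call the indices $j\le m$ the head and the others the tail. Put
\[
S=\Psi_{1/\sqrt d}(a_0,\dots,a_m),\qquad T=\sum_{j>m}|a_j|,
\]
so that $\Psi_{1/\sqrt d}(a)\le S+T$.

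\emph{Construction.} Let $s_{ij}$, for $1\le i\le n$ and $j\ge0$, be independent and uniform on $[-1,1]$. Define
\[
\phi_{i0}=\frac{1+s_{i0}/10}{\sqrt{1+1/300}},\qquad\phi_{ij}=\sqrt3\,s_{ij}\quad(j\ge1).
\]
For each $i$, these variables are orthonormal. For $t\in\{0,1/2,1\}$, let $\lambda_j=a_j$ in the head and $\lambda_j=ta_j$ in the tail. Give node $i$ the coordinates $|\lambda_j|^{1/2}\phi_{ij}$, placed in the positive or negative part according to the sign of $a_j$.

The coordinate $j=0$ contributes between $0.40$ and $0.61$ to each inner product. The others together contribute at most $1/8$ in absolute value. All inner products thus lie in $[1/4,3/4]$, and we obtain GRDs $F_t$ with $F_{1/2},F_1\in\cF(a)$. Fix an estimator $\tilde Z$, and let $\mathcal R_t=\E\,\ell(\tilde Z,Z)^2$ under $F_t$. Write $Z^h$ for $Z$ with its tail columns set to zero.

\emph{The head.} Work under $F_1$. Let $\tilde\Pi$ project onto $m+1$ leading left singular vectors of $\tilde Z$, viewed as a single matrix. Since $Z^h$ has rank at most $m+1$, the Eckart--Young theorem gives $\|(I-\tilde\Pi)\tilde Z\|_F\le\|\tilde ZQ-Z^h\|_F$ for all $Q\in\Orth$. Consequently $\|(I-\tilde\Pi)Z^h\|_F\le2D(\tilde Z,Z^h)$, and
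\begin{equation}
\label{eq:columns}
\frac1n\sum_{j\le m}\E\|(I-\tilde\Pi)Z_{*j}\|^2\le8\mathcal R_1+8T,
\end{equation}
where $Z_{*j}$ denotes column $j$.

Fix $j\le m$ with $a_j\ne0$. Write $s_{ij}=\sum_{k\ge1}2^{-k}\eps_{ik}$, with independent uniform signs $\eps_{ik}$. Choose the smallest $k\ge1$ for which $h=2^{-k}$ satisfies $h\le1/(200|a_j|\sqrt d)$. Then
\[
h\ge\tfrac12\min\{1,1/(200|a_j|\sqrt d)\}.
\]
Let $\eps=(\eps_{ik})_{i\le n}$, and condition on all other digits and columns. We can write $Z_{*j}=bh(w+\eps)$, with $w$ fixed and $b\ge|a_j|^{1/2}/11$.

Let $P_*$ be the law of the graph obtained by replacing $\eps$ with $0$. This replacement keeps every $s_{ij}$ in $[-1,1]$ and changes each edge probability by at most $6\rho|a_j|h$. By Facts~\ref{fact:bern} and~\ref{fact:fano}, the conditional mutual information satisfies
\[
I(\eps;A)\le\binom n2\frac{(6\rho|a_j|h)^2}{3\rho/16}\le96\,n d a_j^2h^2\le\frac n{400}.
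\]
The projector $\tilde\Pi$ is a function of $A$ and has rank at most $2n/3$. For $n\ge n_0$, Facts~\ref{fact:fano} and~\ref{fact:subspace} show that $\|(I-\tilde\Pi)(w+\eps)\|>\sqrt n/10$ with conditional probability at least $1/2$. Therefore
\[
\frac1n\E\|(I-\tilde\Pi)Z_{*j}\|^2\ge\frac{b^2h^2}{200}\ge c\min\left\{|a_j|,\frac1{d|a_j|}\right\}.
\]
Summing over $j$ in \eqref{eq:columns} gives
\begin{equation}
\label{eq:head}
\mathcal R_1\ge cS-T.
\end{equation}

\emph{The tail.} Suppose $T>0$. We show that the scale of the tail cannot be detected, even when the head is revealed. Let $H=(s_{ij})_{i\le n,\,j\le m}$, and let $P_t$ be the law of $(H,A)$ under $F_t$. Under $P_0$, the edges are independent given $H$, with probabilities $p_{il}$. Put $\kappa_{il}=\rho^2/(p_{il}(1-p_{il}))\le16/3$.

Write $A_i=(A_{il})_{l<i}$ and $\xi_i=(s_{ij})_{j>m}$. Given $H$ and $\xi_{<i}$, the vector $A_i$ is independent of $A_{<i}$. The chain rule, convexity of relative entropy and Jensen's inequality give
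\[
\KL(P_t\|P_0)\le\sum_i\log\E\Big[1+\chi^2\big(P_t(A_i\mid H,\xi_{<i})\,\big\|\,P_0(A_i\mid H)\big)\Big].
\]
Expand the bracket using Fact~\ref{fact:bern} and an independent copy $\xi_i'$ of $\xi_i$. Then average over the independent variables $\xi_l$, $l<i$. By orthonormality, the expectation equals
\[
\E\prod_{l<i}(1+\kappa_{il}\zeta),\qquad\zeta=t^2\sum_{j>m}a_j^2\phi_{ij}\phi_{ij}',
\]
and every factor is nonnegative. The variables $\phi_{ij}\phi_{ij}'$ are independent, centered and bounded by $3$. Using $1+x\le e^x$ and Hoeffding's lemma, conditionally on $H$, we bound the expectation by $\exp(128n^2\sum_{j>m}a_j^4)$.

For $j>m$, admissibility gives $|a_j|\le1/(24j)\le1/(12n)$. Hence
\[
\KL(P_t\|P_0)\le128n^3\sum_{j>m}a_j^4\le\frac{128}{24\cdot12^3}<\frac1{200}.
\]
By Pinsker's inequality and the triangle inequality, the total variation distance between $P_1$ and $P_{1/2}$ is at most $1/10$.

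An accurate estimator would nevertheless distinguish these two laws. Let $\Pi_H$ project onto the column space of $Z^h$, and set $g(Z')=n^{-1/2}\|(I-\Pi_H)Z'\|_F$. Then $|g(\tilde Z)-g(Z)|\le\ell(\tilde Z,Z)$. Under $F_t$, we have $g(Z)^2=t\Gamma$, where
\[
\Gamma=\frac1n\sum_{j>m}|a_j|\,\|(I-\Pi_H)\phi_{*j}\|^2,\qquad
\bar\Gamma:=\E[\Gamma\mid H]=\frac{T\tr(I-\Pi_H)}n\ge\frac T3.
\]
Since $\E\phi_{ij}^4=9/5\le3$ in the tail, each squared norm has conditional variance at most $2n$. Thus $\operatorname{Var}(\Gamma\mid H)\le2T^2/n$, and $|\Gamma-\bar\Gamma|\le\bar\Gamma/10$ except with probability at most $1800/n$.

Consider the test that chooses $t=1$ when $g(\tilde Z)>0.845\,\bar\Gamma^{1/2}$ and $t=1/2$ otherwise. It depends only on $(H,A)$. Since $\sqrt{0.55}+0.1<0.845<\sqrt{0.9}-0.1$, it is correct whenever $|\Gamma-\bar\Gamma|\le\bar\Gamma/10$ and $\ell(\tilde Z,Z)^2<T/300$. Its two error probabilities sum to at least $9/10$. For $n\ge n_0$, it follows that $\ell(\tilde Z,Z)^2\ge T/300$ with probability at least $1/4$ under one of the two models. So
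\[
\max\{\mathcal R_{1/2},\mathcal R_1\}\ge T/1200.
\]
This is also true when $T=0$. Together with \eqref{eq:head}, it gives $S+T\le C\max\{\mathcal R_{1/2},\mathcal R_1\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:envelope}]
The upper bound follows from Theorem~\ref{thm:upper} and $\min\{x,1/(dx)\}\le\min\{x,d^{-1/2}\}$. For the lower bound, let $B=\sum_je_j$, $a_0=1/2$, and $a_j=\min\{e_{j+1},d^{-1/2}\}/(24B)$ for $j\ge1$. Then $a$ is admissible, every member of $\cF(a)$ obeys the envelope, and
\[
\Psi_{1/\sqrt d}(a)\ge\frac1{24B}\sum_{j\ge2}\min\{e_j,d^{-1/2}\}.
\]
The missing term $j=1$ is at most $1/e_2$ times the term $j=2$. Apply Theorem~\ref{thm:lower}. The examples follow by splitting the sum where $e_j$ crosses $d^{-1/2}$.
\end{proof}

\subsubsection{Bounds for the Distribution}

From here on, $\mathbb F_n$ denotes the empirical distribution of $Z_1,\dots,Z_n$.

\begin{lemma}
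\label{lem:empirical}
For $F\in\cF_\alpha$ and $n\ge n_\alpha$, we have $\E\,\Was_2(\mathbb F_n,F)^2\le C_\alpha(\log n)^{1-\alpha}$.
\end{lemma}
\begin{proof}
Fix an integer $K\ge2$. For $z\sim F$, let $y\in\R^K$ keep the coordinates with $|\lambda_j|>K^{-\alpha}$, all of which have $j<K$, and set the rest to zero. Then $\E\|z-y\|^2\le C_\alpha K^{1-\alpha}$, and \eqref{eq:bounded} gives $\|y\|^2\le K^\alpha$.

Let $u^2=K^{-1}\sum_jj^\alpha y_j^2$, so that $\E u^2\le1$ and $u^2\le K^{2\alpha}$. Let $k\ge0$ be the smallest integer with $4^k\ge u^2$. Round each coordinate of $y$ toward zero to a multiple of $2^kK^{-\alpha/2}$, and call the result $q(z)$. Since $4^k\le1+4u^2$, we have $\E\|y-q(z)\|^2\le5K^{1-\alpha}$.

For a given $k$, the integer vector $w=2^{-k}K^{\alpha/2}q(z)$ satisfies $\sum_j(j/K)^\alpha w_j^2\le K$. The number of such vectors is at most
\[
e^K\prod_{j=1}^K\sum_{v\in\mathbb Z}e^{-(j/K)^\alpha v^2}\le e^K\prod_{j=1}^K3(K/j)^{\alpha/2}\le(3e^{1+\alpha/2})^K.
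\]
There are at most $2+\alpha\log_2K$ values of $k$. Thus $q$ takes at most $e^{b_\alpha K}$ values for a constant $b_\alpha$, each of squared norm at most $K^\alpha$.

By Cauchy--Schwarz, the expected total variation distance between $q_\#\mathbb F_n$ and $q_\#F$ is at most $\frac12(e^{b_\alpha K}/n)^{1/2}$. The triangle inequality through these two measures gives
\[
\E\,\Was_2(\mathbb F_n,F)^2\le C_\alpha K^{1-\alpha}+CK^\alpha(e^{b_\alpha K}/n)^{1/2}.
\]
Take $K=\lfloor(\log n)/(2b_\alpha)\rfloor$.
\end{proof}

We now define the family used for the lower bound. For a positive integer $m$, put
\[
K=2m,\qquad N=2^m,\qquad\gamma=\tfrac14(K+1)^{-\alpha}.
\]
For a permutation $\sigma$ of the set $\{\pm1\}^m$, let $\mu_\sigma$ be the uniform distribution on the $N$ points $(s,\sigma(s))\in\{\pm1\}^K$. Each half of $x\sim\mu_\sigma$ is uniform on $\{\pm1\}^m$. Hence $\E x=0$, and Cauchy--Schwarz gives
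\begin{equation}
\label{eq:subgaussian}
\E xx^T\preceq2I,\qquad\E e^{\langle v,x\rangle}\le e^{\|v\|^2}\quad(v\in\R^K).
\end{equation}
Let $F_\sigma$ be the law of $(2^{-1/2},\sqrt\gamma\,x)$, placed in the positive part of $\cH$. Its inner products $\frac12+\gamma\langle x,x'\rangle$ lie in $[1/4,3/4]$. Its spectrum consists of $1/2$ and at most $K$ values bounded by $2\gamma$, so $F_\sigma\in\cF_\alpha$. We draw $\sigma$ uniformly at random.

\begin{lemma}
\label{lem:packing}
There is an absolute constant $m_0$ such that, for $m\ge m_0$ and every probability measure $G$ on $\cH$,
\[
\Pr\big(\OW_1(G,F_\sigma)\le\sqrt{\gamma m}/80\big)\le e^{-N}.
\]
\end{lemma}
\begin{proof}
Write $\delta=1/80$. If the event is nonempty, fix one permutation $\sigma_0$ in it. For any $\sigma$ in the event, the triangle inequality provides $Q\in\Orth$ and a coupling of $z\sim F_\sigma$ and $z_0\sim F_{\sigma_0}$ such that $\E\|z-Qz_0\|\le3\delta\sqrt{\gamma m}$. Centering $z-Qz_0$ at most doubles this expectation. Projecting onto the $K$ nonconstant coordinates then gives a $K\times K$ matrix $B$ with $\|B\|\le1$ and
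\[
\E\|x-Bx_0\|\le6\delta\sqrt m,\qquad x\sim\mu_\sigma,\quad x_0\sim\mu_{\sigma_0}.
\]
Fix a $\delta$-net of the operator norm unit ball with at most $(3/\delta)^{K^2}$ elements. Replacing $B$ by a nearest element $B'$ raises the bound to at most $8\delta\sqrt m$. By Markov's inequality, at least half of the points $(s,\sigma(s))$ belong to the set
\[
\mathcal S(B')=\big\{x\in\{\pm1\}^K:\operatorname{dist}(x,B'\operatorname{supp}\mu_{\sigma_0})\le\sqrt m/5\big\}.
\]
Two points of the cube in a ball of radius $\sqrt m/5$ differ in at most $K/50$ coordinates. The binary entropy of $1/50$ is less than $1/4$ bit, so the ball contains at most $2^{K/4}=\sqrt N$ such points. Hence $|\mathcal S(B')|\le N^{3/2}$.

For fixed $B'$, the probability that the graph of $\sigma$ contains $N/2$ points of $\mathcal S(B')$ is at most
\[
\binom{|\mathcal S(B')|}{N/2}\frac{(N/2)!}{N!}\le(2e\sqrt N)^{N/2}(2/N)^{N/2}=(4e/\sqrt N)^{N/2}.
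\]
A union bound over the net gives $240^{4m^2}(4e/\sqrt N)^{N/2}$, which is at most $e^{-N}$ for large $m$.
\end{proof}

\begin{lemma}
\label{lem:information}
Let $A$ be generated from $F_\sigma$. Then $I(\sigma;A)\le nK\log2$. If $3d\le(K+1)^{2\alpha}$, $K\le5\log_2n$ and $n\ge n_0$, then also $I(\sigma;A)\le K^2+1$.
\end{lemma}
\begin{proof}
Let $X\in\{\pm1\}^{n\times K}$ have the latent vectors $x_i$ as rows. The first bound follows from $I(\sigma;A)\le I(\sigma;X)$.

For the second, fix $\sigma$ and let $P_\sigma$ be the law of $A$. Let $P_*$ be the Erd\H os--R\'enyi law with edge probability $\rho/2$, and put $\kappa=\rho^2/((\rho/2)(1-\rho/2))\le4\rho$. Let $X'$ be an independent copy of $X$. Jensen's inequality conditional on $X$, followed by Fact~\ref{fact:bern}, gives
\begin{align*}
\KL(P_\sigma\|P_*)&\le\E_X\log\E\Big[\frac{P_\sigma(A)}{P_*(A)}\Bigm|X\Big]\\
&=\E_X\log\E_{X'}\prod_{i<l}\big(1+\kappa\gamma^2\langle x_i,x_l\rangle\langle x_i',x_l'\rangle\big)\\
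&\le\E_X\log\E_{X'}\exp\big(2\rho\gamma^2\|X^TX'\|_F^2\big).
\end{align*}
The last step uses $\sum_{i,l}\langle x_i,x_l\rangle\langle x_i',x_l'\rangle=\|X^TX'\|_F^2$ and the nonnegativity of the diagonal terms.

Let $G$ be a $K\times K$ matrix of independent standard Gaussian variables. By \eqref{eq:subgaussian}, the inner expectation satisfies
\[
\E_{X'}\exp\big(2\rho\gamma^2\|X^TX'\|_F^2\big)
=\E_G\E_{X'}\exp\big(2\sqrt\rho\,\gamma\langle XG,X'\rangle\big)
\le\E_G\exp\big(4\rho\gamma^2\|X\|^2\|G\|_F^2\big).
\]
If $\|X\|^2\le3n$, then $4\rho\gamma^2\|X\|^2\le12d\gamma^2\le1/4$, and the right side is at most $2^{K^2/2}$.

If $\|X\|^2>3n$, some entry of $X^TX$ differs from its mean by more than $n/K$. By Hoeffding's inequality, this has probability at most $2K^2e^{-n/(2K^2)}$. On that event, we use $2\rho\gamma^2\|X^TX'\|_F^2\le2\gamma^2K^2n^2\le n^2$. Therefore
\[
\KL(P_\sigma\|P_*)\le K^2+2n^2K^2e^{-n/(2K^2)}\le K^2+1
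\]
for $n\ge n_0$. The claim follows from Fact~\ref{fact:fano}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Pairing each estimated position with the true one gives
\[
\OW_2(\hat F,F)\le\ell(\hat Z,Z)+\Was_2(\mathbb F_n,F).
\]
For fixed $F$, dominated convergence shows that $\Psi_{1/\sqrt d}(F)\to0$ as $d\to\infty$. Empirical measures and their second moments converge almost surely, so $\Was_2(\mathbb F_n,F)\to0$ \cite[Theorem~6.9]{villani}. Theorem~\ref{thm:upper} now gives consistency. On $\cF_\alpha$, we have $\Psi_{1/\sqrt d}(F)\le C_\alpha d^{-(\alpha-1)/(2\alpha)}$, so Theorem~\ref{thm:upper} and Lemma~\ref{lem:empirical} give the upper bound. The middle inequality follows from $\OW_1\le\OW_2$.

For the lower bound, enlarge $m_0$ so that $2^m\ge2(4m^2+2)$ for all $m\ge m_0$. Set
\[
m_1=\lceil2\log_2n\rceil,\qquad m_2=\max\{m_0,\lceil(3d)^{1/(2\alpha)}\rceil\},\qquad m=\min\{m_1,m_2\}.
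\]
For large $n$, we have $m\ge m_0$ and $K\le5\log_2n$. If $m=m_1$, then $N\ge n^2$, and we use the first bound of Lemma~\ref{lem:information}. Otherwise its second bound applies. In both cases, $I(\sigma;A)+\log2\le N/2$.

By Fact~\ref{fact:fano} and Lemma~\ref{lem:packing}, every estimator satisfies $\OW_1(\tilde F,F_\sigma)>\sqrt{\gamma m}/80$ with probability at least $1/2$ over $\sigma$ and $A$. Its worst-case risk is therefore at least $\sqrt{\gamma m}/160\ge c_\alpha m^{-(\alpha-1)/2}$. Since $m\le C\min\{\log n,d^{1/(2\alpha)}\}$, this is at least $c_\alpha r_{n,d}$.
\end{proof}

\end{document}
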